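# How Many Parameters Does the Variational Hölder Bound Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Hölder (VH) bound is exact for one pivot function, and in practice it is minimized over a family of pivots chosen in advance. We ask how large this family must be for the bound to be accurate on every product of two strongly log-concave factors on $\mathbb R^n$. The answer changes abruptly when the condition number passes three. Up to that value, polynomially many parameters make the error per dimension as small as desired. Beyond it, exponentially many are needed, whatever the pivots and the exponents. Below the threshold, the best error achievable with $n^k$ parameters has order $n/k^2$. We also show that log-linear families, which make the VH objective convex, need $\exp(n^{1-o(1)})$ parameters to reach a vanishing error per dimension, at every condition number above one.

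## 1 Introduction

A variational method replaces an integral by an optimization over a family of functions, so its accuracy is limited by what the family can express. For Variational Bayes (VB), this limitation has been measured for product families (Lacker et al., 2022), for Gaussian families (Katsevich and Rigollet, 2023), and for families of spin distributions with closure properties (Jain et al., 2018). Less is known for upper bounds, which must control the integrand even where the target has almost no mass.

Several upper bounds derive from Hölder's inequality (Minka, 2005; Liu and Ihler, 2011). The VH bound of Bouchard and Lakshminarayanan (2015) splits $\int\gamma_1\gamma_2$ into two integrals linked by a *pivot function*. Those authors identify an exact pivot, prove that a small gap yields a good approximation of the target, and observe that the objective is convex for log-linear pivots. They do not ask which families guarantee a small gap.

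The closest results concern the entropy of function classes. Classical estimates for convex functions are exponential in the dimension (Bronshtein, 1976). Bizeul and Klartag (2025) show that Lipschitz functions have entropy $n^{\Theta(1/\varepsilon^2)}$ in Gaussian $L^2$, and the preprint arXiv:2612.27425 builds packings of laws near the Gaussian from random fields. Such mean-square and total variation estimates do not control the VH gap, which involves exponential moments of both signs. Barron (1993) separates linear from nonlinear approximation in $L^2$. For our smooth potentials, low-degree polynomials already approximate well in Gaussian $L^2$, so a separation must come from the tails.

In this work we locate a sharp threshold for the size of pivot families, find the optimal rate below it, and prove a nearly exponential lower bound for log-linear families. To our knowledge, these are the first such results for the VH bound.

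## 2 Pivot families

**Notations.** We write $aI\preceq\nabla^2V\preceq bI$ when $V-\frac a2|z|^2$ and $\frac b2|z|^2-V$ are convex. An *instance* with condition number $\kappa$ is a pair $\gamma_l=e^{-V_l}$ on $\mathbb R^n$ with
$$I\preceq\nabla^2V_l\preceq\kappa I,\qquad V_l(0)=0,\qquad\nabla V_l(0)=0 .$$
The normalization is reached by moving the mode of $\gamma_1\gamma_2$ to the origin and adding a linear term to the log-pivot. Let $I^*=\int\gamma_1\gamma_2$ and $p^*=\gamma_1\gamma_2/I^*$. The standard Gaussian measure is $\mathcal N$. Throughout, $n$ is sufficiently large, and $c,C>0$ are constants independent of $n$ and of the size of the family.

**The gap.** For a Borel pivot $\Psi=e^\psi>0$ and exponents $\alpha_1,\alpha_2\in[1,\infty]$ with $1/\alpha_1+1/\alpha_2=1$, the VH bound and its gap are
$$\bar I_\alpha(\Psi)=\|\gamma_1\Psi\|_{\alpha_1}\|\gamma_2/\Psi\|_{\alpha_2},\qquad\Delta=\log\frac{\bar I_\alpha(\Psi)}{I^*}\ge0 .$$
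The exact pivot is $\psi^*=V_1/\alpha_2-V_2/\alpha_1$.

**Lemma 1.** *With $r=\psi-\psi^*$, we have $\Delta\ge\log\mathbb E_{p^*}e^{r}+\log\mathbb E_{p^*}e^{-r}$.*

*Proof.* Since $\gamma_1\Psi=(\gamma_1\gamma_2)^{1/\alpha_1}e^r$ and $\gamma_2/\Psi=(\gamma_1\gamma_2)^{1/\alpha_2}e^{-r}$, we have $e^\Delta=\|e^r\|_{L^{\alpha_1}(p^*)}\|e^{-r}\|_{L^{\alpha_2}(p^*)}$. Both norms dominate the $L^1(p^*)$ norm. $\square$

**Size of a family.** The *size* of a family $\mathcal F$ is the Vapnik–Chervonenkis dimension of the class of sets $\{\Psi\ge t\}$ and $\{\Psi\le t\}$, with $\Psi\in\mathcal F$ and $t\in\mathbb R$. This covers the usual ways of counting parameters. A linear space of log-pivots of dimension $N$ has size at most $N+1$. A family with $2^B$ members has size at most $2B+4$. A ReLU architecture with $W$ weights has size $O(W^2)$ (Bartlett et al., 2019). We study
$$G_\kappa(n,N)=\inf_{\operatorname{size}(\mathcal F)\le N}\ \sup_{(V_1,V_2)}\ \inf_{\Psi\in\mathcal F,\ \alpha}\Delta .$$

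For fixed $\varepsilon$, a log-linear family of size $e^{Cn}$ always achieves gap $\varepsilon n$. Take $\alpha_1=\alpha_2=2$ and a ball of radius $C\sqrt n$ outside which $\int\gamma_l^2\le(\pi/\kappa)^{n/2}\le I^*$. Partition it into $e^{Cn}$ cells on which every $\psi^*$ varies by at most $\varepsilon n/4$. Then use the log-pivots that are constant on each cell and vanish outside the ball.

## 3 Theoretical Guarantees

The first result says exactly when an exponential family can be avoided. For $\kappa\ge3$, put
$$\underline\Delta_\kappa=\frac14\log\frac{(\kappa+1)^2}{8(\kappa-1)},\qquad\overline\Delta_\kappa=\min\Big\{\frac{(\kappa-3)^2}8,\ \frac14\log(2e\kappa)\Big\}.$$

**Theorem 1.** *Fix $\kappa\ge1$ and $\varepsilon>0$. There are constants $k$ and $c>0$ such that*
$$G_\kappa(n,n^k)\le\varepsilon n\qquad\text{if }\kappa\le3,$$
$$(\underline\Delta_\kappa-\varepsilon)n\le G_\kappa(n,e^{cn})\le G_\kappa(n,n^k)\le(\overline\Delta_\kappa+\varepsilon)n\qquad\text{if }\kappa>3 .$$

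Both $\underline\Delta_\kappa$ and $\overline\Delta_\kappa$ are positive for $\kappa>3$ and vanish quadratically at $3$. Their ratio tends to one as $\kappa\to\infty$. Below the threshold we obtain the exact order.

**Theorem 2.** *Fix $1<\kappa<3$. For all integers $1\le k\le c\sqrt n$,*
$$c\,n/k^2\le G_\kappa(n,n^k)\le C\,n/k^2 .$$
*The upper bound holds for every $k\ge1$.*

In particular, below the threshold, approximating $I^*$ within a fixed factor takes size $n^{\Theta(\sqrt n)}$.

The upper bounds rest on the following principle: pivots can be compressed whenever their curvature is smaller than the least curvature of a factor.

**Proposition 1.** *Fix $\delta>0$ and take equal exponents. Suppose each instance is assigned a log-pivot with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le1-\delta$. For each integer $k\ge1$, there is a finite family of size at most $n^{4k}$ whose gap, on every instance, exceeds that of the assigned pivot by at most $Cn/k$. If the assigned pivots are exact, its gap is at most $Cn/k^2$.*

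The exact pivot $(V_1-V_2)/2$ has curvature up to $(\kappa-1)/2$, which reaches one at $\kappa=3$. Above that value, we flatten each factor along exponentially many random directions. This barely changes $I^*$, but it changes the two norms exponentially unless the pivot is adapted to those directions. The proofs are in the appendix.

## 4 Application: Log-Linear Pivots

A family is *log-linear with $N$ parameters* if $\log\Psi=\psi_0+\sum_{i\le N}\tau_i\psi_i$ for fixed Borel functions $\psi_i$. Then $\log\bar I_\alpha$ is convex in $\tau$. The Gaussian pivots of Bouchard and Lakshminarayanan have this form, and one might hope to close their gap by adding features.

**Theorem 3.** *For every $\kappa>1$ and $b>0$ there is $\varepsilon>0$ with the following property. For every log-linear family with at most $\exp(n^{1-b})$ parameters, some instance has gap at least $\varepsilon n$ for all pivots in the family and all exponents.*

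The exponent $1-b$ cannot be replaced by one above $1$, by the construction in Section 2. For $\kappa\le3$, a nonlinear family of polynomial size therefore does better in the worst case than every log-linear family of size $\exp(n^{0.99})$.

The hard instance is the output law of a belief network of constant depth with random orthogonal weights. Each layer matches many Gaussian moments, as in statistical query lower bounds (Diakonikolas et al., 2017). We show that one layer reduces the logarithm of the dimension of a feature space by a power of $n$. Iterating such a gain follows the spirit of the approximate degree bounds of Bun and Thaler (2017).

## 5 Comparison with Variational Bayes

The VB gap at a density $q$ is $\mathrm{KL}(q\|p^*)$, and it has no threshold. For every fixed $\kappa$, there is a list of at most $2^{n^{4k}}$ densities that achieves VB gap $Cn/k^2$ on every instance. We derive this after the proof of Proposition 1.

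For $\kappa>3$, the target thus still has a short approximate description, which gives an accurate lower bound on $I^*$. The exponential cost in Theorem 1 is that of certifying an upper bound by Hölder's inequality.

## 6 Generalization for many factors

Fix $K\ge2$, and let an instance consist of $K$ factors as in Section 2. After a change of pivots, the many-factor VH bound reads
$$\int\prod_l\gamma_l\le\prod_l\|\gamma_le^{\phi_l}\|_{\alpha_l},\qquad\sum_l\phi_l=0,\qquad\sum_l\frac1{\alpha_l}=1 .$$
The size is now computed from the level sets of all the $\phi_l$. Set
$$\kappa_K=2+\frac1{K-1},\qquad w=\frac1K,\qquad\lambda=\frac{\kappa-1}{K+\kappa-1},$$
so that $\lambda>w$ exactly when $\kappa>\kappa_K$.

**Theorem 4.** *Theorem 1 holds for $K$ factors, with threshold $\kappa_K$ and*
$$\underline\Delta_\kappa=\frac w2\log\frac w\lambda+\frac{1-w}2\log\frac{1-w}{1-\lambda},\qquad\overline\Delta_\kappa=\frac{(1-w)^2}2(\kappa-\kappa_K)^2 .$$

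## 7 Discussion

The VH bound admits small, uniformly accurate pivot families exactly up to condition number three, and log-linear families cannot play this role. We have not determined the exact constant above the threshold, and $\underline\Delta_\kappa$ is a natural candidate. The constant $\varepsilon$ in Theorem 3 is very small.

Our results concern families fixed before the instance is known. They do not rule out a good family built from a particular design matrix. The compressed families come from a covering argument, and we give no efficient way to search them. Our upper bounds also require smooth factors, so they do not cover truncations.

## Appendix

### Pre-requisites

Besides standard concentration and transport inequalities, we use four facts.

**(F1)** (Caffarelli, 2000.) If $mI\preceq\nabla^2V\preceq MI$ with $m>0$, the Brenier map $T$ from $\mathcal N$ to the law proportional to $e^{-V}$ is bi-Lipschitz. Its Jacobian is symmetric, with $M^{-1/2}I\preceq DT\preceq m^{-1/2}I$ almost everywhere.

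**(F2)** (Haussler, 1995.) Let $\sigma$ be a probability measure and $0<\eta<1$. A class of sets of VC dimension at most $N$ contains an $\eta$-net for the distance $\sigma(A\triangle B)$ with at most $e(N+1)(2e/\eta)^N$ members.

**(F3)** (Le Gruyer, 2009.) Let $(P_x)_{x\in E}$ be affine functions with $P_x(y)-P_{x'}(y)\le\frac\beta2(|y-x|^2+|y-x'|^2)$ for all $x,x'\in E$ and $y\in\mathbb R^n$. Then some $h$ with $\|\nabla^2h\|\le\beta$ has first-order Taylor polynomial $P_x$ at each $x\in E$.

**(F4)** The inner product $\varrho$ of two independent uniform unit vectors in $\mathbb R^n$ satisfies $\mathbb E\varrho^{2j}\le(2j-1)!!/n^j\le(j/n)^j$.

For a vector field $F\in L^2(\mathcal N)$ with Hermite components $F_j$, put $\|F\|_{\pm}^2=\sum_j(1+j)^{\pm1}\|F_j\|_2^2$. These norms are dual, and $\|F\|_+^2=\mathbb E|F|^2+\mathbb E\|DF\|_{\rm HS}^2$. If $F$ is $L$-Lipschitz, it follows that
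$$\Big\|\sum_{j>k}F_j\Big\|_-\le L\sqrt n/k.\tag{1}$$

The next lemma refines the transport proof of the log-Sobolev inequality (Cordero-Erausquin, 2002). As in Fang and Nolot (2012), we keep the determinant remainder.

**Lemma 2.** *Let $V,W$ be $m$-strongly convex with Lipschitz gradients. Let $T,R$ be the Brenier maps from $\mathcal N$ to $p\propto e^{-V}$ and $q\propto e^{-W}$. Then*
$$\mathrm{KL}(p\|q)\le\frac1{2m}\|\nabla(W-V)\circ T\|_-^2,\tag{2}$$
$$\|T-R\|_2\le|\mathbb ET-\mathbb ER|+\frac2m\|\nabla V\circ T-\nabla W\circ R\|_- .\tag{3}$$

*Proof.* Write $A=DT$ and $B=DR$. For Lipschitz $F$, integrating $F\circ T^{-1}$ by parts under $p$ gives
$$\mathbb E[\nabla V(T)\cdot F]=\mathbb E\operatorname{tr}(A^{-1}DF).\tag{4}$$
By change of variables, $\mathrm{KL}(p\|q)=\mathbb E[W(T)-W(R)+\log\det B-\log\det A]$. With $F=R-T$, strong convexity and (F1) give
$$W(T)-W(R)\le-\nabla W(T)\cdot F-\tfrac m2|F|^2,$$
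$$\log\det B-\log\det A\le\operatorname{tr}(A^{-1}DF)-\tfrac m2\|DF\|_{\rm HS}^2 .$$
By (4), $\mathrm{KL}(p\|q)\le-\mathbb E[\nabla(W-V)(T)\cdot F]-\frac m2\|F\|_+^2$. This implies (2).

Now let $F=T-R-\mathbb E(T-R)$. Applying (4) to both measures gives
$$-\mathbb E[(\nabla V(T)-\nabla W(R))\cdot F]=\mathbb E\operatorname{tr}(A^{-1}DF\,B^{-1}DF)\ge m\,\mathbb E\|DF\|^2_{\rm HS}\ge\tfrac m2\|F\|_+^2 .$$
This implies (3). $\square$

### Proof of Proposition 1

We treat $K$ factors with $\alpha_l=K$. The assigned pivots satisfy $\sum_l\phi_l=0$, $\phi_l(0)=0$, $\nabla\phi_l(0)=0$ and $\nabla^2\phi_l\preceq(1-\delta)I$. For $K=2$, take $\phi_1=\psi=-\phi_2$.

Let $W_l=K(V_l-\phi_l)$, and let $T_l$ be the Brenier map to $p_l\propto e^{-W_l}$. Since $W_l$ is $K\delta$-strongly convex with minimum at $0$, we have $\|T_l\|_2\le C\sqrt n$. For every $l$, record:

- the mean $\mathbb ET_l$;
- the number $n^{-1/2}\mathbb E\phi_l(T_l)$;
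- the Hermite coefficients of degree at most $k$ of $\nabla W_l\circ T_l$ and $\nabla\phi_l\circ T_l$.

The record lies in a ball of radius $C\sqrt n$ in dimension at most $Cn(n+1)^k$. Partition this ball into cells of diameter $\sqrt n/k$. From each occupied cell keep one instance, and let $\mathcal F$ consist of their pivots. Then $\log|\mathcal F|\le Cn(n+1)^k\log(Ck)$, so the size is at most $n^{4k}$.

Consider an instance, and mark the representative of its cell with tildes. By (1), the two recorded vector fields are within $C\sqrt n/k$ of their counterparts in $\|\cdot\|_-$. By (3), $\|T_l-\tilde T_l\|_2\le C\sqrt n/k$. Since $\nabla\tilde\phi_l$ is Lipschitz and vanishes at $0$, replacing $\tilde T_l$ by $T_l$ yields
$$\|\nabla(\tilde\phi_l-\phi_l)\circ T_l\|_-\le C\sqrt n/k,\qquad|\mathbb E_{p_l}(\tilde\phi_l-\phi_l)|\le Cn/k.\tag{5}$$

By the curvature hypothesis, $p_l'\propto e^{-K(V_l-\tilde\phi_l)}$ is also $K\delta$-strongly log-concave. Using $\tilde\phi$ in place of $\phi$ changes the gap by exactly
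$$\frac1K\sum_l\mathrm{KL}(p_l\|p_l')+\sum_l\mathbb E_{p_l}(\tilde\phi_l-\phi_l).$$
By (2) and (5), the first sum is at most $Cn/k^2$ and the second at most $Cn/k$. If $\phi$ is exact, every $p_l$ equals $p^*$ and the second sum vanishes. $\square$

For Section 5, record only the mean of $T$ and the coefficients of $\nabla V\circ T$, where $V=V_1+V_2$ and $T$ transports $\mathcal N$ to $p^*$. The same steps give $\|\nabla(V-\tilde V)\circ\tilde T\|_-\le C\sqrt n/k$. Then (2) gives $\mathrm{KL}(\tilde p^*\|p^*)\le Cn/k^2$.

### Proof of Theorems 1 and 4

**Upper bounds.** Let $V=\sum_lV_l$ and $\phi_l=t(V_l-V/K)$ with $0\le t\le1$. Then $\nabla^2\phi_l\preceq t\frac{\kappa-1}{\kappa_K-1}I$. If $\kappa<\kappa_K$, Proposition 1 applies to the exact choice $t=1$.

For any $t$, the potentials $W_l=(1-t)KV_l+tV$ are $K$-strongly convex and average to $V$. The gap of $\phi$ is therefore $\frac1K\sum_l\mathrm{KL}(p^*\|p_l)$. We have
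$$|\nabla(W_l-V)(z)|\le(1-t)(K-1)(\kappa-1)|z|,\qquad\mathbb E_{p^*}|z|^2\le n/K .$$
So (2) bounds this gap by
$$\tfrac12(1-w)^2(1-t)^2(\kappa-1)^2\,n.\tag{6}$$
For $\kappa\ge\kappa_K$, take $t$ just below $(\kappa_K-1)/(\kappa-1)$, and apply Proposition 1 with $k$ large.

It remains to prove the bound $\frac n4\log(2e\kappa)$ for two factors. Minimize over $\psi(z)=\tau\cdot z$ with equal exponents. At the minimum, $p_1$ and $p_2$ have the same mean, and $e^{-\Delta}=\int\sqrt f$ with $f=p_1p_2$. The upper Hessian bound gives $\int\sqrt f\ge(\pi/\kappa)^{n/2}\sqrt{\max f}$. Also $\int\sqrt f\ge\int f/\sqrt{\max f}$. Hence $e^{-2\Delta}\ge(\pi/\kappa)^{n/2}\int f$.

Now $\int f$ is the density at $0$ of $X_1-X_2$, for independent $X_l\sim p_l$. This vector is centered and log-concave, with covariance at most $I$. Jensen's inequality and the Gaussian entropy bound give $\int f\ge(2\pi e)^{-n/2}$, as required.

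**The hard instance.** We use random polytopes in the manner of Nazarov (2003). Hidden directions also appear in the query lower bounds of Park et al. (2026).

Let $\kappa>\kappa_K$, $s=K+\kappa-1$ and $d=\lfloor n/K\rfloor$. Write $z=(z_0,z_1,\dots,z_K)$, with $z_l\in\mathbb R^d$ for $l\ge1$. Fix a small $\tau>0$. In each block $l\ge1$, draw $M=\lfloor\frac12e^{\tau^2d/2}\rfloor$ independent uniform unit vectors $u_{l,i}$. Define
$$P_l=\{y:\ u_{l,i}\cdot y\le\tau\sqrt{d/s}\ \text{ for all }i\},$$
$$Q_l=\tfrac12|z|^2+\tfrac{\kappa-1}2|z_l|^2,\qquad V_l=Q_l-\tfrac{\kappa-1}2\operatorname{dist}(z_l,P_l)^2 .$$
Half the squared distance to a convex set has Hessian between $0$ and $I$, so this is an instance.

A union bound gives $\mathcal N(\sqrt sP_l)\ge\frac12$. By Gaussian isoperimetry, the distance to $\sqrt sP_l$ exceeds $t$ with probability at most $e^{-t^2/2}$. Therefore $\mathbb E_{\mathcal N}\exp(\frac\lambda2\operatorname{dist}^2)\le1/(1-\lambda)$, and
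$$\log I^*\le\frac{Kd}2\log\frac{2\pi}s+C.\tag{7}$$

**Every large level set meets a flattened cone.** Let $R=\frac{1-w}{1-\lambda}$, and define $\rho\in(0,1)$ by $R(1-\rho^2)=w/\lambda$. We take $\tau<\rho\sqrt R$. Let $\sigma$ be uniform on
$$S=\{|z_0|\le1,\ \ Rd\le s|z_l|^2\le Rd+1\text{ for all }l\ge1\}.$$
Each cone $C_{l,i}=\{u_{l,i}\cdot z_l\ge\rho|z_l|\}$ has the same $\sigma$-measure $\omega$, and
$$\log|S|=\tfrac{Kd}2\log\tfrac{2\pi eR}s+O(\log n),\qquad\log\omega=\tfrac d2\log(1-\rho^2)+O(\log n).$$

Fix $A$ with $\sigma(A)\ge w/2$. The variable $\sigma(A\cap C_{l,i})/\omega$ lies in $[0,1]$ and has mean $\sigma(A)$. So it is at least $w/4$ with probability at least $w/4$. For given $l$, all $M$ cones fail with probability at most $e^{-wM/4}$.

Let the family have size $N\le e^{\tau^2d/4}$. By (F2), its level sets of measure at least $w/2$ have an $(\omega w/8)$-net with at most $e^{CnN}$ members. A union bound gives directions such that, for every such level set $A$ and every $l$,
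$$\max_i\sigma(A\cap C_{l,i})\ge\omega w/8.\tag{8}$$

**The gap.** Take any pivots in the family. Choose $t_l$ with $\sigma(\phi_l\ge t_l)\ge w/2\ge\sigma(\phi_l>t_l)$. At some point all $\phi_l\le t_l$, so $\sum_lt_l\ge0$. Restricting the $l$-th norm to the intersection in (8), with $A=\{\phi_l\ge t_l\}$, gives
$$\log\|\gamma_le^{\phi_l}\|_{\alpha_l}\ge t_l-\max_SQ_l+\frac\lambda2(\rho\sqrt R-\tau)^2d+\frac1{\alpha_l}\log\frac{|S|\,\omega w}8 .$$
Sum over $l$, use $\sum_l\max_SQ_l=KdR/2+O(1)$, and subtract (7):
$$\Delta\ge\frac n2\Big[\log R+1-R+\lambda(\rho\sqrt R-\tau)^2+w\log(1-\rho^2)\Big]-O(\log n).$$
As $\tau\to0$, the bracket tends to $(1-w)\log R+w\log(w/\lambda)=2\underline\Delta_\kappa$. For $K=2$, this gives the constant of Theorem 1. $\square$

### Proof of Theorem 2

For $k\ge4$, the upper bound is Proposition 1 with exact pivots and degree $\lfloor k/4\rfloor$. For $k<4$, use (6) with $t=0$.

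**A reduction.** Put $\beta=\frac{\kappa-1}{2(\kappa+1)}$ and $x=\sqrt{\kappa+1}\,z$. If $\nabla h(0)=0$ and $\|\nabla^2h\|\le\beta$, then $V_{1,2}=\frac14|x|^2\pm(h(x)-h(0))$ is an instance. In the variable $x$ its target is $\mathcal N$, so Lemma 1 gives
$$\Delta\ge\log\mathbb E_{\mathcal N}e^r+\log\mathbb E_{\mathcal N}e^{-r},\qquad r=\psi-h-c_\alpha|x|^2,\quad|c_\alpha|\le\tfrac14.\tag{9}$$

**A random field.** Fix a family of size $n^k$, and let $j=4k+12\le\sqrt n$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[\frac14,4]$ and equal to one on $[\frac12,2]$. For a standard Gaussian tensor $\xi$, define
$$\Phi(x)=\chi(|x|/\sqrt n)\,(x/|x|)^{\otimes j},\qquad f=\sqrt v\,\langle\xi,\Phi\rangle,\qquad v=c_1n/j^2 .$$
Along a great circle, the $i$-th derivative of $u^{\otimes j}$ has squared norm $|(\cos^j)^{(2i)}(0)|\le(2i-1)!!\,j^i$. The chain rule and polarization give $\|\nabla^i\Phi\|\le L^i$ for $i\le3$, with $L=C\sqrt{j/n}$.

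Fix $x$, and for a unit vector $u$ and $t>0$ put
$$a(t,u)=t^{-2}\big[\Phi(x+tu/L)-\Phi(x)-D\Phi(x)\,tu/L\big].$$
Its norm is at most $\min(\frac12,3/t)$. By the integral form of the Taylor remainder, it is $C/\eta$-Lipschitz on $t\le3/\eta$, for $\eta\le1$. Its range therefore has $\eta$-covering number at most $(C/\eta)^{Cn}$. Dudley's bound and Gaussian concentration give $\sup|\langle\xi,a\rangle|\le C\sqrt n$ with probability at least $1-e^{-n}$.

Choose $c_1\le\frac18$ small enough. Then each $x$ belongs, with that probability, to
$$E=\{x:\ |f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac\beta2|y-x|^2\text{ for all }y\}.$$
By (F3), some $h$ with $\|\nabla^2h\|\le\beta$ agrees with $f$ to first order on $E$. If $0\in E$, then $\nabla h(0)=0$.

**One set.** We use a second moment and convexity argument from spin glass theory (Talagrand, 2011). For integers $m\in[n/2,2n]$, let $\sigma_m$ be $\mathcal N$ conditioned on $m\le|x|^2<m+1$. Fix $A$ with $\sigma_m(A)\ge\frac12$, and let $Z(\xi)=\int_Ae^fd\sigma_m$.

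On the shell, $f$ has covariance $v\varrho^j$. By (F4), $\mathbb Ee^{2v\varrho^2}\le2$. Consequently,
$$\mathbb EZ\ge\tfrac12e^{v/2},\qquad\mathbb EZ^2\le2e^v,\qquad\mathbb E|\nabla Z|^2\le ve^v\,\mathbb E\big[|\varrho|^je^{v\varrho^2}\big]\le2e^vn^{1-j/4}.$$
By the Paley–Zygmund and Markov inequalities, the set
$$B=\{Z\ge e^{v/2}/4,\ \ |\nabla Z|^2\le128\,e^vn^{1-j/4}\}$$
has probability at least $1/64$. Since $Z$ is convex, $Z\ge e^{v/2}/8$ within distance $cn^{j/8-1/2}$ of $B$. Gaussian concentration gives
$$\mathbb P(Z<e^{v/2}/8)\le64\exp(-cn^{k+2}).$$
The same holds for $-f$.

**All level sets.** For each $m$, take an $e^{-n/2}$-net of the level sets with $\sigma_m(A)\ge\frac12$. By (F2) it has at most $\exp(Cn^{k+1})$ members. By a union bound and Markov's inequality, some $\xi$ satisfies all of the following, for every $m$ and both signs:

- $\int_Ae^{\pm f}d\sigma_m\ge e^{v/2}/8$ for all $A$ in the net;
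- $0\in E$ and $\sigma_m(E^c)\le e^{-n/2}$;
- $\int e^{\pm2f}d\sigma_m\le10e^{2v}$, an integral that does not depend on $m$.

By Cauchy–Schwarz, every level set with $\sigma_m(A)\ge\frac12$ then satisfies
$$\int_Ae^{\pm h}d\sigma_m\ge e^{v/2}/8-(20e^{2v-n/2})^{1/2}\ge e^{v/2}/16 .$$
Apply this to the sets where $\psi$ is at least, and at most, its $\sigma_m$-median. We obtain $\mathbb E_{\sigma_m}e^r\,\mathbb E_{\sigma_m}e^{-r}\ge e^{v-1/2}/256$. The shells have total mass at least $\frac12$, so Cauchy–Schwarz over $m$ and (9) give $\Delta\ge v-8$. For $k\le c\sqrt n$, this is at least $cn/k^2$. $\square$

### Proof of Theorem 3

We use reduction (9). Let $\mathcal L$ be the span of the features $\psi_i$, the constants and $|x|^2$. Then $\dim\mathcal L\le\exp(n^{1-b_0})$ for a fixed $b_0\in(0,\frac45)$. Define
$$\|\psi\|_*=\sup\{\|\psi\|_{L^2(\nu)}:\ \nu\text{ a probability measure},\ \nu\le e^{2n}\mathcal N\}.$$

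**One layer.** Fix an even integer $J\ge32/b_0$. Let $\zeta$ be the density of $N(0,\frac12)$, and let $\rho$ be $\zeta^{(J)}$ divided by the standard normal density. Then $\rho$ is even, it and its derivatives are bounded, and it is $\mathcal N$-orthogonal to polynomials of degree below $J$.

For a small constant $\eta>0$ and an orthogonal matrix $U$ with columns $u_i$, define the Markov operator
$$P_U\psi(a)=\int\psi(Ux)\prod_{i=1}^n\big(1+\eta\sin(a_i)\rho(x_i)\big)\,d\mathcal N(x).$$
It preserves $\mathcal N$, and $\|P_U\psi\|_\infty\le\|\psi\|_*$.

**Lemma 3.** *Let $b_0\le b\le1$, and let $\mathcal M$ be a linear space of functions with $\|\cdot\|_*$ finite and $\dim\mathcal M\le\exp(n^{1-b})$. For Haar-distributed $U$, the following holds with probability $1-O(1/n)$. For every $\psi\in\mathcal M$, the function $P_U\psi$ is within $n^{-2}\|\psi\|_*$, in uniform norm, of*
$$\mathcal M'=\operatorname{span}\Big\{\prod_{i\in S}\sin a_i:\ |S|<n^{1-5b/4}\Big\}.$$

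*Proof.* Expand $P_U\psi=\sum_S\eta^{|S|}c_S(\psi)\prod_{i\in S}\sin a_i$. Fix $S$ with $m=|S|\ge n^{1-5b/4}$, and set
$$d=\max(\lceil n^{1-b}\rceil,Jm),\qquad R=\frac{(nd)^{1/4}}{6J\sqrt m}.$$
Let $g\sim N(0,I/2)$. Independently, let $y$ have law $N(0,I/2)$ on the span of $(u_i)_{i\notin S}$. For $t\in\mathbb R^S$, define
$$F(t)=\mathbb E\,\psi\Big(y+g+\sum_{i\in S}t_iu_i\Big).$$
Then $c_S(\psi)=\prod_{i\in S}\partial_i^JF(0)$. On the cube $[-R,R]^S$, the argument of $\psi$ has density at most $2^{m/2}e^{|t|^2}\le e^{2n}$ relative to $\mathcal N$. Hence $|F|\le\|\psi\|_*$ on the cube.

*High degrees.* Let $H_\ell$ be the orthonormal Hermite polynomials, $u=\sum_it_iu_i/|t|$, and $e_u=H_\ell(\sqrt2\,u\cdot g)$. Expanding the Gaussian likelihood ratio shows that the homogeneous part of $F$ of degree $\ell$ is
$$F_\ell(t)=\frac{(\sqrt2|t|)^\ell}{\sqrt{\ell!}}\Lambda(\psi),\qquad\Lambda(\psi)=\mathbb E[\psi(y+g)e_u\mid U].$$
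When $U$ is random, $u$ is uniform on the unit sphere of $y^\perp$, conditionally on $y$. Since $\mathbb E_g[e_ue_{u'}]=(u\cdot u')^\ell$, (F4) bounds the Hilbert–Schmidt norm of $\mathbb E_u[e_u\otimes e_u]$ by $(2\ell/n)^{\ell/2}$. Jensen's inequality then gives
$$\mathbb E_U\Lambda(\psi)^2\le(2\ell/n)^{\ell/2}\|\psi\|^2_{L^2(\bar\nu)},$$
where $\bar\nu\le2^{m/2}\mathcal N$ is the law of $y+g$ averaged over $U$. Sum this over an orthonormal basis of $\mathcal M$ in $L^2(\bar\nu)$. For each $t$ in the cube, we get
$$\sum_{\ell>d}\mathbb E_U\sup_{\|\psi\|_*\le1}|F_\ell(t)|\le e^{d/2}\sum_{\ell>d}\Big(\frac{3|t|}{(n\ell)^{1/4}}\Big)^\ell\le e^{d/2}2^{-d}\le1.\tag{10}$$

*Low degrees.* Let $Q$ be a polynomial of total degree at most $d$, bounded by one on the cube. Take a complex $t$ with all $|t_i|\le mR/(2d)$. The polynomial $s\mapsto Q(\operatorname{Re}t+s\operatorname{Im}t)$ is bounded by one on $[-d/m,d/m]$. The Bernstein–Walsh inequality at $s=\sqrt{-1}$ gives
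$$|Q(t)|\le\Big(m/d+\sqrt{1+m^2/d^2}\Big)^d\le e^m .$$
Cauchy's estimate on this polydisc yields
$$\Big|\prod_{i\in S}\partial_i^JQ(0)\Big|\le e^m(J!)^m\Big(\frac{2d}{mR}\Big)^{Jm}\le C^m\Big(\frac{d^3}{nm^2}\Big)^{Jm/4}\le C^m\Big(\frac mn\Big)^{4m}.$$
In the last step, $d^3/(nm^2)$ either equals $J^3m/n$ or is at most $8n^{-b/2}$.

By Hahn–Banach, this derivative is represented on such polynomials by a signed measure on the cube, independent of $U$, with total variation at most $C^m(m/n)^{4m}$. Apply it to $F-\sum_{\ell>d}F_\ell$. Since $d\ge Jm$, (10) gives
$$\mathbb E_U\sup_{\|\psi\|_*\le1}|c_S(\psi)|\le2C^m(m/n)^{4m}.$$

Finally, choose $\eta\le1/(2eC)$. Since $\binom nm\le(en/m)^m$, the expected total contribution of these sets $S$ is at most $2\sum_{m\ge1}2^{-m}(m/n)^3=O(n^{-3})$. Markov's inequality completes the proof. $\square$

**The network.** If $b\ge\frac45$, then $\mathcal M'$ consists of constants. Otherwise $\dim\mathcal M'\le\exp(n^{1-6b/5})$, and the approximant has uniform norm at most $2\|\psi\|_*$. Starting from $b_0$, a constant number $D$ of applications therefore reaches the constants.

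Take independent Haar matrices $U_1,\dots,U_D$. Run the Markov chain with kernels $P_{U_1},\dots,P_{U_D}$ from $(\frac\pi2,\dots,\frac\pi2)$. Let $q_i$ be its law after $i$ steps, and let $q=q_D$. With probability $1-o(1)$, the function $P_{U_1}\cdots P_{U_D}\psi$ is uniformly within $Cn^{-2}\|\psi\|_*$ of a constant for all $\psi\in\mathcal L$ with $\|\psi\|_*<\infty$. The kernels preserve $\mathcal N$, so for these $\psi$,
$$|\mathbb E_q\psi-\mathbb E_{\mathcal N}\psi|\le Cn^{-2}\|\psi\|_*.\tag{11}$$

**Its output is well conditioned.** We show by induction that $q_i=e^{h_i}\mathcal N$ with $\|\nabla^2h_i\|\le\beta<\frac12$. Let $\theta(a,x)=\log(1+\eta\sin(a)\rho(x))$, whose first and second derivatives are $O(\eta)$. Before rotation, the output log-density relative to $\mathcal N$ is $\log\mathbb E_a\exp\sum_j\theta(a_j,x_j)$. Its Hessian is
$$\operatorname{diag}\big(\mathbb E[\theta_{xx}(a_j,x_j)\mid x]\big)+\operatorname{Cov}\big((\theta_x(a_j,x_j))_j\mid x\big).$$
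In the first layer $a$ is deterministic. In later layers its law is $\frac12$-strongly log-concave, so its conditional law is $\frac14$-strongly log-concave for small $\eta$. The Poincaré inequality bounds the covariance by $C\eta^2I$, and the claim follows for small $\eta$.

Write $h=h_D$. It is even, so $\nabla h(0)=0$. Also $|h|\le n$.

**Its output is far from Gaussian.** For $s\in(0,1]$, let $O_s$ be the channel $x\mapsto sx+\sqrt{1-s^2}\,g$, where $g\sim\mathcal N$. We prove by induction on $i$ that the Wasserstein distance satisfies
$$\mathbb E\,\mathcal W_1(O_sq_i,\mathcal N)\ge c_{i,s}\sqrt n\quad\text{for each fixed }s.\tag{12}$$
For $i=1$, the law is a rotated product of copies of a fixed law different from $N(0,1)$. A test function of the form $n^{-1/2}\sum_jf(u_j\cdot x)$ proves (12).

For the inductive step, condition on $U_1,\dots,U_{i-1}$. Write the state after step $i$ as $a=U_ix$, with $x$ independent of $U_i$. Since $J>2$, we have $\mathbb E|x|^2=n$, and strong log-concavity gives $\mathbb E\big||x|-\sqrt n\big|=O(1)$.

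Let $\varphi=O_s\rho/\|O_s\rho\|_2$, a bounded Lipschitz function. Take the unrotated output of step $i+1$, pass it through $O_s$, and apply $\varphi$ to each coordinate. Call the result $\hat a$. Given $a$, its coordinates are independent, with
$$\mathbb E[\hat a_j\mid a]=\eta\|O_s\rho\|_2\sin a_j,\qquad\mathbb E[\hat a_j^2\mid a]=1+c'\sin a_j$$
for some real $c'$. Averaged over $U_i$, the vector $a$ is uniform on the sphere of radius $|x|$. The law of large numbers gives, in probability,
$$|\hat a|^2/n\to1,\qquad a\cdot\hat a/n\to s':=\eta e^{-1/2}\|O_s\rho\|_2\in(0,1].$$
Given $x$, the law of $U_i^T\hat a$ is invariant under orthogonal maps fixing $x$. Hence $U_i^T\hat a$ can be coupled with $s'x+\sqrt{1-s'^2}\,g$ at expected distance $o(\sqrt n)$, uniformly in the earlier matrices. The same is true when $x\sim\mathcal N$.

Let $f$ be a 1-Lipschitz function that optimally separates the law of $s'x+\sqrt{1-s'^2}\,g$ from $\mathcal N$. The test function $f(U_i^T\varphi(\cdot))$ is $C$-Lipschitz, so
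$$C\,\mathbb E_{U_i}\mathcal W_1(O_sq_{i+1},\mathcal N)\ge\mathcal W_1(O_{s'}q_i,\mathcal N)-o(\sqrt n).$$
This proves (12).

We always have $\mathcal W_1(q,\mathcal N)\le2\sqrt n$. By (12), this distance is at least $c\sqrt n$ with probability bounded away from zero. Fix matrices for which both this and (11) hold. Talagrand's transport inequality for $q$ gives
$$\mathrm{KL}(\mathcal N\|q)\ge\tfrac14\mathcal W_1(q,\mathcal N)^2\ge cn .$$

**The gap.** Use this $h$ in (9), and suppose some pivot has $\Delta\le n$. After absorbing the quadratic term and a constant into $\psi\in\mathcal L$, we have $r=\psi-h$ and $\mathbb E_{\mathcal N}r=0$. Both logarithms in (9) are then nonnegative, so $\mathbb E_{\mathcal N}e^{|r|}\le2e^n$. Thus $\mathbb E_\nu e^{|r|}\le2e^{3n}$ whenever $\nu\le e^{2n}\mathcal N$, which gives $\|\psi\|_*\le Cn$. By Jensen's inequality and (11),
$$\Delta\ge\log\mathbb E_{\mathcal N}e^{\psi-h}+\log\mathbb E_qe^{-\psi}\ge\mathrm{KL}(\mathcal N\|q)+\mathbb E_{\mathcal N}\psi-\mathbb E_q\psi\ge cn-C/n .$$
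Every pivot in the family therefore has gap at least $\varepsilon n$, with $\varepsilon=\min(1,c/2)$. $\square$
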